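# Exact Gaussian Thresholds for Sparse Regression with Polylogarithmic Input Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— Borkar, Dwaracherla and Sahasrabudhe proposed averaging input samples in batches, so that the resulting matrix behaves like a subgaussian one in sparse regression. We prove that short signed averages attain the exact Gaussian constants. The inputs are i.i.d. isotropic vectors in $\mathbb R^n$ with entries bounded by $R$ and arbitrary dependence between coordinates. Each of $k$ rows is a randomly signed average of $l$ inputs, where $R^2\log^{60}n\le l\le n^{O(1)}$. For $s\to\infty$, $s/n\to0$ and $k$ proportional to $s\log(n/s)$, we find the limiting set of Gram matrices of the images of finitely many disjointly supported sparse unit vectors. This set does not depend on the input law. It gives the exact limit of the restricted isometry constant, and shows that $2e\,s\log(n/s)$ rows is the sharp threshold for uniform, noise-stable recovery by $l_1$-minimization. The results carry over to mixing Markov inputs after thinning.**

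***Index Terms*— Input shaping, sparse regression, compressive sensing, restricted isometry, universality.**

## I. INTRODUCTION

Consider the estimation of a sparse vector $v$ from samples of $Y=\langle X,v\rangle+\text{noise}$. A linear combination of samples obeys the same model, so the samples can be aggregated before reconstruction. In [1], batch averaging was proposed as a way to shape the input distribution, and was studied for entries that are independent or generated by a scalar Markov chain. For general bounded isotropic input vectors, [1] quotes the guarantee without averaging, which has extra logarithmic factors, and expects averaging to improve it. We ask how close to Gaussian performance a short average can come.

Without averaging, $s\,\mathrm{polylog}(n)$ bounded isotropic rows give the restricted isometry property (RIP) [2], [3], [4]. For Walsh–Hadamard inputs, order $s\log s\log(n/s)$ rows are necessary [5]; see [6] for recent work on this problem. The closest earlier result is due to Nelson, Price and Wootters [7], who introduced the signed sums used here for bounded orthogonal ensembles. With polylogarithmic batches they obtained RIP at level $\delta$ from $O(\delta^{-2}s\log n\log^2(s\log n))$ rows. The fast constructions in [8], [9] reach the optimal order $s\log(n/s)$, with unspecified constants, for $s$ up to about $\sqrt n$.

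For Gaussian matrices, explicit RIP bounds appear in [10]. Donoho and Tanner [11] showed that $2e\,s\log(n/s)$ rows asymptotically suffice for uniform recovery. Exact Gaussian RIP thresholds at fixed $s$ are derived in [12] from a Hausdorff convergence theorem. Gaussian thresholds for subsampled transforms are obtained in [13], for a signal independent of the matrix.

We show that, for $1\ll s\ll n$, polylogarithmic signed averaging of any bounded isotropic input gives the Gaussian constants uniformly over all sparse vectors. We also prove matching lower bounds. The uniform statement does not follow from a central limit theorem. For a unit $s$-sparse $v$, the variable $\langle X,v\rangle$ can equal $\sqrt s$ with probability $1/s$ and vanish otherwise. An average of $l\ll s$ copies is then usually zero. Our main step shows that such spikes reveal a small set of coordinates carrying a corresponding share of the norm of $v$. The resulting loss of freedom compensates exactly for the spikes.

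## II. BASIC SET-UP

Let $X_{bi}$, $b\in[k]$, $i\in[l]$, be independent copies of a random vector $X\in\mathbb R^n$. We call $b$ the batch index. Let $\sigma_{bi}$ be independent uniform signs, independent of the samples. The shaped matrix $\Phi\in\mathbb R^{k\times n}$ has rows

$$\Phi_b=\frac1{\sqrt{kl}}\sum_{i=1}^l\sigma_{bi}X_{bi}^T .\tag{1}$$

If $X$ is symmetric, the signs can be omitted, and $\Phi$ is a rescaling of the averaged matrix of [1].

Put $L=\log n$ and $\Lambda=\log(n/s)$. The law of $X$ and the numbers $R,s,k,l$ may depend on $n$. Throughout, $n\to\infty$ and we assume:

- **(A1)** $E[XX^T]=I$ and $\|X\|_\infty\le R$.
- **(A2)** $s\to\infty$, $s/n\to0$ and $k/(2s\Lambda)\to\gamma\in(0,\infty)$.
- **(A3)** $l\ge R^2L^{60}$ and $\log l=O(L)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one". Constants $C,c$ and $o(\cdot)$ terms may depend on fixed parameters, but are uniform over the vectors considered. Set

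$$d=\lceil s\sqrt\Lambda\rceil,\qquad \theta=L^{-6}.$$

By (A2), $s=o(d)$ and $k=o(n)$, and each of $d$, $L$ and $s\log\Lambda$ is $o(k)$.

Besides standard scalar inequalities, we use three published results.

- **(F1)** ([14, Theorem 12.31], after [2].) Under (A1), if $N\ge CR^2\delta^{-2}d\log^4n$, then w.h.p. $N$ independent copies of $X$ satisfy $|N^{-1}\sum_i\langle X_i,x\rangle^2-1|\le\delta$ for all $d$-sparse unit $x$.
- **(F2)** (Talagrand [15].) If $\sigma$ is uniform on $\{\pm1\}^l$ and $\mathcal K\subset\mathbb R^l$ is closed and convex, then $E\exp(\mathrm{dist}(\sigma,\mathcal K)^2/16)\le1/P(\sigma\in\mathcal K)$.
- **(F3)** ([14, Theorem 4.22].) Suppose $\rho<1$ and $\|h_S\|\le\rho\|h_{S^c}\|_1/\sqrt s+\tau\|\Phi h\|$ for all $h$ and all $|S|\le s$. Then the error bound (4) below holds, with $C$ depending only on $\rho,\tau$.

## III. COMPRESSIVE SENSING APPROACH

**Algorithm 1** Sparse regression with signed averaging

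- Form $\Phi$ by (1), and form $\bar Y\in\mathbb R^k$ from the responses with the same weights.
- For a noise tolerance $\eta\ge0$, output a solution $\hat v$ of

$$\underset{z\in\mathbb R^n}{\text{minimize}}\ \|z\|_1\quad\text{subject to}\quad\|\bar Y-\Phi z\|\le\eta .\tag{2}$$

### A. Main result

*Definition 3.1:* For $V\in\mathbb R^{n\times r}$, let $G(V)=(\Phi V)^T\Phi V$. For a positive semidefinite $r\times r$ matrix $G$, let

$$D(G)=\operatorname{tr}G-r-\log\det G\in[0,\infty].$$

Given $\beta_1,\dots,\beta_r>0$, let $\mathcal G_n$ be the set of all $G(V)$ such that the columns of $V$ are unit vectors with disjoint supports, the $i$th of size at most $\beta_is$.

*Theorem 3.2:* Assume (A1)–(A3), and fix $r,\beta_1,\dots,\beta_r$. Then $\mathcal G_n$ converges in probability, in Hausdorff distance, to

$$\mathcal G=\Big\{G\succ0:\ \gamma D(G_A)\le\sum_{i\in A}\beta_i\ \text{ for all nonempty }A\subset[r]\Big\},\tag{3}$$

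where $G_A$ is the principal submatrix indexed by $A$.

*Theorem 3.3:* Assume (A1)–(A3). Let $\lambda_-<1<\lambda_+$ be the roots of $\lambda-1-\log\lambda=1/\gamma$.

1) The minimum and maximum of $\|\Phi v\|^2$ over $s$-sparse unit vectors converge in probability to $\lambda_-$ and $\lambda_+$. The restricted isometry constant $\delta_s(\Phi)$ converges in probability to $\lambda_+-1$.

2) If $\gamma>e$, then w.h.p., for all $v$, $\eta$ and $\bar Y$ with $\|\bar Y-\Phi v\|\le\eta$, every solution of (2) satisfies
$$\|\hat v-v\|\le C\eta+\frac C{\sqrt s}\min_{z\ s\text{-sparse}}\|v-z\|_1,\tag{4}$$
where $C$ depends only on $\gamma$. In particular, all $s$-sparse vectors are recovered exactly when $\eta=0$.

3) If $\gamma<e$, then $\gamma\lambda_-<1$. For every fixed $\eta>0$, however small, w.h.p. there is an $s$-sparse unit $v$ such that every solution of (2) with $\bar Y=\Phi v$ satisfies $\|\hat v-v\|\ge1-\sqrt{\gamma\lambda_-}$.

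### B. Independent samples: the upper bound

*Proposition 3.4:* Fix $r,T$ and $\epsilon>0$. W.h.p., every $V\in\mathbb R^{n\times r}$ with orthonormal columns and $m\le Ts$ nonzero rows satisfies $\gamma D(G(V))\le m/s+\epsilon$.

By discretizing $m/s$, it suffices to treat matrices with at most $m=\lceil\beta s\rceil$ nonzero rows, for a fixed $\beta>0$. Call such a matrix *admissible* if $\|V\|_F^2\le2r$. Write $V_j\in\mathbb R^r$ for its $j$th row, and put

$$y=\frac{V^TX}{\sqrt l},\qquad y_{bi}=\frac{V^TX_{bi}}{\sqrt l},\qquad Z_b(V)=\sum_i\sigma_{bi}y_{bi}.$$

Then $G(V)=k^{-1}\sum_bZ_bZ_b^T$, and

$$\|y\|^2\le CR^2s/l\le CsL^{-60}.\tag{5}$$

Primes denote the same quantities for a matrix $V'$. The first lemma is Maurey's empirical method, used at several scales as in [2], [3], [4].

*Lemma 3.5:* For $u>0$ there is a deterministic set $\mathcal M(u)$ of matrices satisfying (5), with
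$$\log|\mathcal M(u)|\le C(L+sL^{-58}u^{-2}),$$
and with the following property. For every admissible $V$ and every realization of the samples, some $V'\in\mathcal M(u)$ satisfies $\max_{b,i}\|y_{bi}-y'_{bi}\|\le u$ and, for a fresh $X$, $P(\|y-y'\|>u)\le(nl)^{-2}$.

*Proof:* Each column of $V$ is the mean of a random vector with values in $\{0,\pm\sqrt{2rm}\,e_j\}$. Replace it by the average of $q=\lceil CR^2sL/(lu^2)\rceil$ independent copies. By Hoeffding's inequality, at any fixed input the error exceeds $u$ with probability at most $(nl)^{-2}/2$. A union bound over the $kl$ samples and Markov's inequality show that some outcome has both properties. There are at most $(2n+1)^{rq}$ outcomes. ∎

Let $\mathcal N$ consist of the admissible matrices with rows in the grid $(\Lambda\sqrt m)^{-1}\mathbb Z^r$ and $\|V^TV-I\|\le3\sqrt r/\Lambda$. Rounding moves any admissible matrix with orthonormal columns into $\mathcal N$. It changes the matrix by at most $\sqrt r/\Lambda$ and does not enlarge its support.

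Let $\pi(\xi)\propto e^{-m\|\xi\|^2}$ be a probability on the grid. Its normalizing sum is at most $(3\Lambda)^r$. If $V\in\mathcal N$ is supported in a set $S$ of size $m$, then

$$\prod_{j\in S}\pi(V_j)\ge(3\Lambda)^{-rm}e^{-2rm}=e^{-o(k)}.\tag{6}$$

In particular, $|\mathcal N|\le e^{m\Lambda+o(k)}$.

For each $V\in\mathcal N$, choose $V'\in\mathcal M(L^{-21})$ by Lemma 3.5. Call the index $(b,i)$ *large* if $\|y'_{bi}\|>\theta$, and *small* otherwise.

*Lemma 3.6:* W.h.p. the samples have the following properties.

(a) $l^{-1}\sum_i(X_{bi})_j^2\le\nu:=1+1/L$ for all $b,j$.

(b) $l^{-1}\sum_{b,i}\langle X_{bi},x\rangle^2=(1+o(1))k\|x\|^2$ for all $d$-sparse $x$.

(c) For all admissible $V$ and all $J\subset[k]$ with $|J|\le k/L^7$,
$$\sum_{b\in J}\Big(\sum_i\|y_{bi}\|^2-\max_i\|y_{bi}\|^2\Big)\le Ck/L^2.$$

(d) For each $V\in\mathcal N$ there are a matrix $0\preceq\Gamma_0\preceq V^TV$ and a set $J_2$ of size at most $Ck/L^{10}$ such that $\|\sum_{i\text{ small}}y_{bi}y_{bi}^T-\Gamma_0\|\le1/L$ for all $b\notin J_2$.

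*Proof:* Part (a) follows from Bernstein's inequality, and (b) from (F1) with $\delta=1/L$.

For (c), let $u$ range over the $O(L)$ values $2^a/\sqrt l$, $a=0,1,\dots$, whose squares do not exceed the bound (5). Let $N_b(u)=\#\{i:\|y_{bi}\|>u\}$. The $b$th summand in (c) is at most
$$1+\sum_u4u^2(N_b(u)-1)_+.$$
For an approximation in $\mathcal M(u/4)$ we have $N_b(u)\le N_b':=\#\{i:\|y'_{bi}\|>u/2\}$. By Chebyshev's inequality and Lemma 3.5, this approximation satisfies $\mu:=lP(\|y'\|>u/2)\le Cu^{-2}$.

Fix any member of $\mathcal M(u/4)$ with this bound on $\mu$. The $N_b'$ are then independent binomial variables of mean $\mu$, so
$$Ee^{N_b'}\le e^{2\mu},\qquad Ee^{(N_b'-1)_+}\le e^{C\mu^2}.$$
The second bound follows from the first if $\mu\ge1$, and from $P(N_b'=a)\le\mu^a/a!$ otherwise.

Put $j=\lfloor k/L^7\rfloor$. Use the first bound with a union over the sets $J$ of size $j$, and the second for the sum over all batches. After a union over $\mathcal M(u/4)$, with probability at least $1-e^{-L}$ we have, for all $V,J$,
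$$\sum_{b\in J}(N_b(u)-1)_+\le C\big[\min(ju^{-2}+jL,\ ku^{-4})+L+sL^{-58}u^{-2}\big].$$
The right side times $u^2$ is at most $C(j+\sqrt{jkL}+sL^{-58})\le Ck/L^3$. Summing over $u$ gives (c).

For (d), fix $(V,V')\in\mathcal N\times\mathcal M(L^{-21})$. Put $f=y\,1\{\|y'\|\le\theta,\ \|y\|\le2\theta\}$ and $\Gamma_0=lE[ff^T]$. By Bernstein's inequality, the sum of $ff^T$ over a batch differs from $\Gamma_0$ by more than $1/L$ with probability at most $e^{-cL^{10}}$. The probability that at least $a$ batches do so is at most $(ke^{-cL^{10}})^a$. A union bound over the $e^{O(k)}$ pairs finishes the proof. ∎

For the rest of this subsection, fix samples satisfying Lemma 3.6. Only the signs are random.

We will use the identity

$$D(G)=\sup_{B\prec I}\,[\operatorname{tr}(BG)+\log\det(I-B)],\tag{7}$$

where $B$ is symmetric. Fix such a $B$, and choose $\epsilon_0\in(0,1)$ with $(1+2\epsilon_0)B\prec I$. For $0\preceq\Gamma\preceq(1+2\epsilon_0)I$, define the smooth functions

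$$F(\Gamma)=-\log\det(I-\Gamma B),\qquad K(\Gamma)=B(I-\Gamma B)^{-1}.$$

The matrix $K$ is symmetric. The first two derivatives of $F$ in a direction $M\succeq0$ are $\operatorname{tr}(KM)$ and $\operatorname{tr}(KMKM)\ge0$. Hence, within this domain,

$$F(\Gamma)+\operatorname{tr}(K(\Gamma)M)\le F(\Gamma+M).\tag{8}$$

For $\Gamma\succ0$, completing the square in $w$ gives

$$(z+w)^TB(z+w)\le z^TK(\Gamma)z+w^T\Gamma^{-1}w.\tag{9}$$

*Lemma 3.7:* For each $\epsilon>0$ there is $\delta>0$ with the following property. Suppose $0\preceq\Gamma\preceq(1+\epsilon_0)I$, $\max_i\|y_i\|\le\delta$ and $\|\sum_iy_iy_i^T-\Gamma\|\le\delta$. Then $f=\sum_i\sigma_iy_i$ satisfies, for all $z\in\mathbb R^r$,
$$\log Ee^{(z+f)^TB(z+f)/2}\le\tfrac12F(\Gamma)+\tfrac12z^TK(\Gamma)z+\epsilon(1+\|z\|^2).$$

*Proof:* Choose $\zeta\in(0,\epsilon_0)$ so that $\Gamma'=\Gamma+\zeta I$ always satisfies $\|K(\Gamma')-K(\Gamma)\|\le\epsilon$, and take $\delta\le\zeta/2$. With $g$ a standard Gaussian vector,
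$$Ee^{pf^T\Gamma'^{-1}f/2}=Ee^{\sqrt p\langle g,\Gamma'^{-1/2}f\rangle}\le E\exp\big(\tfrac p2g^T\Gamma'^{-1/2}(\Gamma+\delta I)\Gamma'^{-1/2}g\big).$$
This is bounded uniformly for some $p>1$ depending on $\zeta$. Together with (9) for $\Gamma'$, it proves the claim when $\|z\|$ exceeds a constant.

For bounded $z$, the same estimate gives uniform integrability. Along any sequence with $\delta\to0$ and $(z,\Gamma)$ convergent, the central limit theorem therefore shows that the left side tends to its Gaussian value, $\frac12F(\Gamma)+\frac12z^TK(\Gamma)z$. Compactness finishes the proof. ∎

The next lemma handles the batches in which no Gaussian approximation holds. It corrects their signs so that a potential stays bounded, in the spirit of the method of pessimistic estimators. The corrections occur only in the proof.

A *word* $\omega$ consists of a positive integer $Q$ and a sequence $(b_t,i_t,\bar p_t,q_t)_{t\le h}$ with $h\le k/L^7$. Here the $b_t\in[k]$ are distinct, $i_t\in[l]$, $\bar p_t,q_t\in\mathbb Z^r$ and $\sum_t\|q_t\|^2\le Q$. All integers have absolute value at most $(nl)^3$. There are at most $e^{CLh}$ words of length $h\ge1$, and $e^{o(k)}$ words in all.

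Given a word, let $S_t$ index the $d$ rows of largest norm of
$$A_t=l^{-1/2}\sum_{a<t}X_{b_ai_a}\bar p_a^T,$$
with ties broken by index. Given also vectors $\hat\sigma_t\in\mathbb R^l$, put

$$\phi_t=l^{-1/2}\sum_{i\ne i_t}\hat\sigma_{ti}X_{b_ti},\qquad U_j=\sum_{t:\,j\in S_t}\phi_{tj}q_t,$$

$$\mathcal E_j(\xi)=\sum_{t:\,j\notin S_t}\Big(\phi_{tj}\langle\xi,q_t\rangle-\frac\nu2\langle\xi,q_t\rangle^2\Big),\qquad\mathcal E(\omega,V)=\sum_j\mathcal E_j(V_j).$$

*Lemma 3.8:* For each word one can choose the $\hat\sigma_t$, as functions of the signs in the batches of that word, so that always

$$\sum_{V\in\mathcal N}e^{\mathcal E(\omega,V)}\le e^{m\Lambda+o(k)},\qquad\sum_j\|U_j\|^2\le12dQ,\tag{10}$$

and so that w.h.p., for all words and all $t\le h$,

$$\sum_{a\le t}\|\sigma_{b_a}-\hat\sigma_a\|^2\le CLt.\tag{11}$$

*Proof:* Using only the first $t$ terms of the word, define
$$\Psi_t=\frac1n\sum_{j,\xi}\pi(\xi)e^{\mathcal E_j(\xi)}+\frac{\sum_j\|U_j\|^2+2d\,(Q-\sum_{a\le t}\|q_a\|^2)}{2dQ}.$$
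Then $\Psi_0=2$, and $\Psi_t$ is positive, continuous and convex in $\hat\sigma_t$.

Suppose $\hat\sigma_1,\dots,\hat\sigma_{t-1}$ have been chosen. If $\hat\sigma_t$ were a fresh sign vector, Lemma 3.6(a) would give $Ee^{x\phi_{tj}}\le e^{\nu x^2/2}$, $E\phi_{tj}=0$ and $E\phi_{tj}^2\le2$. Thus $E\Psi_t\le\Psi_{t-1}$. By Markov's inequality, the closed convex set
$$\mathcal K_t=\{\hat\sigma_t:\Psi_t\le(1+1/k)\Psi_{t-1}\}$$
contains a random sign vector with probability at least $1/(k+1)$. Let $\hat\sigma_t$ be the point of $\mathcal K_t$ nearest to $\sigma_{b_t}$.

This construction gives $\Psi_h\le2e<6$, which implies the second bound in (10). By (6),
$$\sum_Ve^{\mathcal E(\omega,V)}\le e^{o(k)}\sum_{|S|=m}\prod_{j\in S}\sum_\xi\pi(\xi)e^{\mathcal E_j(\xi)}\le e^{o(k)}\frac{(6n)^m}{m!},$$
which implies the first.

The set $\mathcal K_t$ is independent of $\sigma_{b_t}$. Applying (F2) successively gives
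$$E\exp\Big(\sum_{a\le t}\|\sigma_{b_a}-\hat\sigma_a\|^2/16\Big)\le(k+1)^t.$$
The first $t$ corrections depend on the word only through its prefix of length $t$, including $Q$. Markov's inequality and a union bound over these $e^{O(Lt)}$ prefixes, and then over $t$, give (11). ∎

*Proof of Proposition 3.4:* Fix $\epsilon\in(0,\epsilon_0)$. Constants in $O(\epsilon)$ terms will not depend on $\epsilon$. For $V\in\mathcal N$, put
$$e_b=\sum_{i\text{ large}}\|y'_{bi}\|^2,\qquad J_1=\{b:e_b>L^8\},\qquad J=J(V)=J_1\cup J_2.$$
At a large index, $\|y'_{bi}\|\le2\|y_{bi}\|$. So $\sum_be_b\le Ck$ by Lemma 3.6(b), and $|J|\le k/L^7$. The set $J$ does not depend on the signs.

*Step 1: batches outside $J$.* For $b\notin J$, let
$$z_b=\sum_{i\text{ large}}\sigma_{bi}y'_{bi},\qquad\tilde Z_b=z_b+\sum_{i\text{ small}}\sigma_{bi}y_{bi}.$$
Such a batch has at most $L^8/\theta^2=L^{20}$ large indices, so $\|Z_b-\tilde Z_b\|\le1/L$. We claim that w.h.p., for all $V\in\mathcal N$,

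$$\frac1k\sum_{b\notin J}z_bz_b^T=M+o(1),\qquad M:=\frac1k\sum_{b\notin J}\sum_{i\text{ large}}y'_{bi}y'^{\,T}_{bi}.\tag{12}$$

If $s\le L^{40}$, there are no large indices, by (5). Otherwise, note that both sides depend only on $(V',J_2)$, which takes at most $e^{Ck/L^9}$ values. The entries of $z_bz_b^T$ have subexponential norm at most $Ce_b$, and $\sum_{b\notin J}e_b^2\le CkL^8$. Bernstein's inequality bounds the probability of an error exceeding $L^{-1/4}$ by $Ce^{-ck/L^{8.5}}$. This proves (12).

Define
$$\mathcal R(V)=\sum_{b\notin J}\Big[\tfrac12\tilde Z_b^TB\tilde Z_b-\tfrac12F(\Gamma_0)-\tfrac12z_b^TK(\Gamma_0)z_b-\epsilon(1+\|z_b\|^2)\Big].$$
Conditioning on the signs at large indices and applying Lemma 3.7 gives $Ee^{\mathcal R(V)}\le1$.

Call $(\omega,V)$ *compatible* if the set of batches of $\omega$ is $J(V)$. For such a pair, $\mathcal E(\omega,V)$ and $\mathcal R(V)$ are independent. By (10), the sum of $e^{\mathcal E+\mathcal R}$ over compatible pairs has expectation at most $e^{m\Lambda+o(k)}$. So w.h.p. all compatible pairs satisfy

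$$\mathcal E(\omega,V)+\mathcal R(V)\le m\Lambda+\epsilon k.\tag{13}$$

From now on, assume (11)–(13) and fix $V\in\mathcal N$.

*Step 2: a word for $V$.* In each batch of $J$, single out an index at which $\|y_{bi}\|$ is largest. List these indices as $(b_t,i_t)$, and put
$$p_t=y_{b_ti_t},\qquad w_t=\sum_{i\ne i_t}\sigma_{b_ti}y_{b_ti},$$
ordering the batches so that $\|w_t\|$ is nonincreasing. Thus $Z_{b_t}=\pm p_t+w_t$. Let
$$P_t=\frac1k\sum_{a<t}p_ap_a^T,\qquad P=P_{|J|+1},\qquad\Gamma_t=(1+\epsilon)I-P_t\quad(t\ge1).$$
Lemma 3.6(b)–(d) and the bound $\|y_{bi}-y'_{bi}\|\le L^{-15}\|y'_{bi}\|$ at large indices give

$$\Gamma_0+M+P=I+o(1).\tag{14}$$

In particular, $\Gamma_t\succeq\epsilon I/2$ for $t\ge1$. Obtain $\bar p_t$ and $q_t$ by rounding the coordinates of $p_t$ and $\Gamma_t^{-1}w_t$ toward zero, and let $Q=1+\sum_t\|q_t\|^2$. By (5), this defines a word $\omega$, and it is compatible with $V$.

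*Step 3: the spikes locate part of $V$.* We show that, uniformly in $t$,

$$\sum_{j\in S_t}V_jV_j^T\succeq P_t-o(1)I.\tag{15}$$

Take a unit $\xi\in\mathbb R^r$, and put $x=V\xi$ and $\alpha=\xi^TP_t\xi$. The squared rounding errors sum to at most $r|J|=o(k)$. Hence
$$\langle x,A_t\xi\rangle=\sum_{a<t}\langle p_a,\xi\rangle\langle\bar p_a,\xi\rangle=k\alpha+o(k).$$
The adjoint form of Lemma 3.6(b) gives
$$\|(A_t\xi)_{S_t}\|\le(1+o(1))\sqrt k\Big(\sum_{a<t}\langle\bar p_a,\xi\rangle^2\Big)^{1/2}=k(\sqrt\alpha+o(1)).$$
So the rows of $A_t$ in $S_t$ have total squared norm $O(k^2)$, and every other row has norm $O(k/\sqrt d)$. Since $\|x\|_1=O(\sqrt s)$, the coordinates outside $S_t$ contribute $o(k)$ to $\langle x,A_t\xi\rangle$. Therefore $\alpha\le\sqrt\alpha\,\|x_{S_t}\|+o(1)$, which implies $\alpha\le\|x_{S_t}\|^2+o(1)$. This is (15).

*Step 4: batches in $J$.* By definition,
$$\mathcal E(\omega,V)=\sum_t\langle q_t,V^T\phi_t\rangle-\sum_j\langle V_j,U_j\rangle-\frac\nu2\sum_t\sum_{j\notin S_t}\langle V_j,q_t\rangle^2.$$
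Put $W=\sum_t\|w_t\|^2$. We have $\|q_t\|\le2\|w_t\|/\epsilon$, and $\|w_t\|$ is nonincreasing. Summation by parts in (11) gives
$$\sum_t\|q_t\|^2\|\sigma_{b_t}-\hat\sigma_t\|^2\le C\epsilon^{-2}LW.$$
By Cauchy–Schwarz and Lemma 3.6(c), replacing $V^T\phi_t$ by $w_t$ changes the first sum by at most $C\epsilon^{-1}\sqrt{kW/L}=o(k+W)$. By (10), the second sum is $O(\sqrt{dQ})=o(k+W)$. By (15), $\nu\sum_{j\notin S_t}V_jV_j^T\preceq\Gamma_t-\epsilon I/2$. Thus
$$\mathcal E(\omega,V)\ge\sum_t\Big(\langle q_t,w_t\rangle-\tfrac12q_t^T\Gamma_tq_t+\tfrac\epsilon4\|q_t\|^2\Big)-o(k+W).$$
The first two terms in each summand add up to $\frac12w_t^T\Gamma_t^{-1}w_t-O(1)$. Also $\sum_t\|q_t\|^2\ge W/8-r|J|$, so the third term absorbs the $o(W)$ error. Hence
$$\mathcal E(\omega,V)\ge\tfrac12\sum_tw_t^T\Gamma_t^{-1}w_t-o(k).$$

We have $\max_t\|p_t\|^2=o(k)$ and $\sum_t\|p_t\|^2=O(k)$. Taylor's formula and telescoping therefore give
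$$\frac1k\sum_tp_t^TK(\Gamma_t)p_t=F((1+\epsilon)I)-F((1+\epsilon)I-P)+o(1).$$
With (9) and (14), this yields

$$\frac12\sum_{b\in J}Z_b^TBZ_b\le\mathcal E(\omega,V)+\frac k2\big[F(I)-F(\Gamma_0+M)\big]+O(\epsilon k).\tag{16}$$

*Step 5: conclusion.* By (12) and (8),
$$\frac12\sum_{b\notin J}\tilde Z_b^TB\tilde Z_b\le\mathcal R(V)+\frac k2F(\Gamma_0+M)+O(\epsilon k).$$
When we add (16), the terms $F(\Gamma_0+M)$ cancel. Using (13) and $\|Z_b-\tilde Z_b\|\le1/L$, we obtain w.h.p., for all $V\in\mathcal N$,

$$\operatorname{tr}(BG(V))+\log\det(I-B)\le\beta/\gamma+O(\epsilon)+o(1)\operatorname{tr}G(V).\tag{17}$$

The case $r=1$, $B=1/2$ bounds $\|\Phi x\|$ on the net. The usual net argument then bounds the norm of every $m$-column submatrix of $\Phi$ by a constant. So the last term of (17) can be dropped, and (17) extends to all admissible $V$ with orthonormal columns. These also satisfy $\operatorname{tr}G(V)\le C$.

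Finally, for $\delta>0$ the set $\{G\succeq0:\operatorname{tr}G\le C,\ D(G)\ge\beta/\gamma+2\delta\}$ is compact. By (7), it is covered by finitely many sets $\{G:\operatorname{tr}(BG)+\log\det(I-B)>\beta/\gamma+\delta\}$. Apply (17) to these matrices $B$, with $\epsilon$ small. ∎

### C. Independent samples: the lower bound

We use a truncated second moment argument, followed by Marton's coupling [16]. Both the samples and the signs are now random, so the rows of $\Phi$ are i.i.d.

*Proposition 3.9:* Fix $G\in\mathcal G$. Let $V$ range over matrices whose columns are unit vectors, constant on disjoint supports of sizes $m_i=\lfloor\beta_is\rfloor$. Then $\min_V\|G(V)-G\|\to0$ in probability.

*Proof:* Put $m=\sum_im_i$. Take $m$ disjoint groups of $\lfloor n/m\rfloor$ coordinates, and assign $m_i$ groups to column $i$. Picking one coordinate in each group, with entry $m_i^{-1/2}$ in the corresponding column, defines a *candidate* $V$. For a set $\mathcal A$ of groups, let $V_{\mathcal A}$ be the restriction of $V$ to them. Then $\alpha=V_{\mathcal A}^TV_{\mathcal A}$ is diagonal, with entries $\alpha_i\in[0,1]$.

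*Step 1: a central limit theorem for most candidates.* Fix $\delta>0$. Suppose that a column $x$ of some $V_{\mathcal A}$ satisfies

$$E\big[\langle X,x\rangle^21\{|\langle X,x\rangle|>\theta\sqrt l\}\big]>\delta.\tag{18}$$

Take $x'\in\mathcal M(\theta/4)$ from Lemma 3.5, and put $f=\langle X,x'\rangle1\{|\langle X,x'\rangle|>\theta\sqrt l/2\}$. Outside the exceptional event of that lemma, $|f|\le2|\langle X,x\rangle|$, and $f\langle X,x\rangle$ is at least $3/4$ of the integrand in (18). By (5), the exceptional event contributes $o(1)$ to the moments involved.

By Bessel's inequality, $v=E[fX]$ thus satisfies $\|v\|^2\le5$ and $\langle v,x\rangle\ge\delta/2$. Let $S$ index the $d$ largest entries of $v$ in absolute value. The other entries contribute $O(\sqrt{s/d})=o(1)$ to $\langle v,x\rangle$. So $\|x_S\|\ge\delta/5$, and $V$ picks at least $c\delta^2s$ coordinates in $S$.

The set $S$ is determined by $x'$, so it has $e^{o(k)}$ possible values. For each of them, the Chernoff bound shows that a uniform candidate makes that many picks with probability at most $(C\delta^{-2}d/n)^{c\delta^2s}\le e^{-c'\delta^2k}$. Hence there is $\delta_n\to0$ such that, for at least half of the candidates, (18) fails with $\delta=\delta_n$ for all $\mathcal A$ and all columns. Call these candidates *good*.

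Let $V,\tilde V$ be good and agree exactly on the groups in $\mathcal A$. By Lindeberg's theorem, the law of
$$\big(Z_b(V_{\mathcal A}),\ Z_b(V_{\mathcal A^c}),\ Z_b(\tilde V_{\mathcal A^c})\big)$$
is within $o(1)$ of $N(0,\mathrm{diag}(\alpha,I-\alpha,I-\alpha))$ in the bounded Lipschitz metric, uniformly. The same holds for the first two components with arbitrary $\mathcal A$. Since $E\|Z_b(V)\|^2=r$, the variables $\|Z_b(V)\|^2$ are uniformly integrable over good $V$.

*Step 2: a change of measure.* Let $g\sim N(0,I_r)$. For a density $\psi$ with respect to the law of $g$, put
$$\psi_\alpha(z)=E\psi(z+(I-\alpha)^{1/2}g),\qquad H_\alpha(\psi)=E(\psi_\alpha\log\psi_\alpha)(\alpha^{1/2}g).$$
For the density $\psi^*$ of $N(0,G)$, Gaussian conditioning gives
$$H_\alpha(\psi^*)=\tfrac12D\big(I+\alpha^{1/2}(G-I)\alpha^{1/2}\big).$$
The trace and determinant of this matrix are affine in each $\alpha_i$ separately. So $H_\alpha(\psi^*)$ is convex in each $\alpha_i$. At the vertices of $[0,1]^r$ we can use (3), and we conclude that
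$$H_\alpha(\psi^*)\le\frac1{2\gamma}\sum_i\alpha_i\beta_i\quad\text{for all }\alpha.$$

Fix $\delta>0$, and choose $M_0$ with $E(\|G^{1/2}g\|^2-M_0)_+<\delta/2$. Define
$$\mathcal H_V=\Big\{\|G(V)-G\|\le\delta,\ \ \sum_b(\|Z_b(V)\|^2-M_0)_+\le\delta k\Big\},$$
and let $\mathcal H$ be the union of these events over good $V$.

Given $\epsilon>0$, take the density $\psi\propto\min(\psi^*,a)+1/a$, with $a$ a large constant. As $a\to\infty$, $\psi\to\psi^*$ in $L^p$ for some $p>1$. Conditional expectation contracts $L^p$, and entropy is uniformly continuous on bounded sets of densities in $L^p$. So we can ensure that $H_\alpha(\psi)\le H_\alpha(\psi^*)+\epsilon$ for all $\alpha$. We can also ensure that the means of $zz^T$ and $(\|z\|^2-M_0)_+$ under $\psi$ are within $\delta/4$ of their means under $\psi^*$.

*Step 3: the second moment.* Put $\mathcal L_V=\prod_b\psi(Z_b(V))$. Let $\mathcal T_V$ be the event that $\mathcal H_V$ holds and
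$$\sum_b\log\psi_\alpha(Z_b(V_{\mathcal A}))\le|\mathcal A|\Lambda+2\epsilon k\quad\text{for all }\mathcal A.$$
The function $\psi$ is continuous and bounded away from $0$ and $\infty$. By Step 1, $E\mathcal L_V=e^{o(k)}$ for good $V$.

Under the law with density $\mathcal L_V/E\mathcal L_V$, the rows remain i.i.d. The displayed sum has mean $kH_\alpha(\psi)+o(k)\le|\mathcal A|\Lambda+\epsilon k+o(k)$. Hoeffding's inequality handles all $2^m=e^{o(k)}$ sets $\mathcal A$, and the weak law of large numbers handles $\mathcal H_V$. So $\mathcal T_V$ holds w.h.p. under this law. The average $\Xi$ of $\mathcal L_V1_{\mathcal T_V}$ over good $V$ therefore satisfies $E\Xi=e^{o(k)}$.

If good candidates $V,\tilde V$ agree exactly on $\mathcal A$, then
$$E[\mathcal L_V\mathcal L_{\tilde V}1_{\mathcal T_V}]\le e^{|\mathcal A|\Lambda+2\epsilon k}\left(E\frac{\psi(Z_1(V))\,\psi(Z_1(\tilde V))}{\psi_\alpha(Z_1(V_{\mathcal A}))}\right)^k.$$
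The last expectation is $1+o(1)$ by Step 1, because its Gaussian value is $1$. The fraction of good pairs with agreement set $\mathcal A$ is at most $4\lfloor n/m\rfloor^{-|\mathcal A|}=e^{-|\mathcal A|\Lambda+o(k)}$. Summing over $\mathcal A$ gives $E\Xi^2\le e^{3\epsilon k}$. Hence $P(\mathcal H)\ge(E\Xi)^2/E\Xi^2\ge e^{-4\epsilon k}$. Since $\mathcal H$ does not depend on $\epsilon$, we get $P(\mathcal H)\ge e^{-o(k)}$.

*Step 4: raising the probability.* Draw $\Phi'$ from the law of $\Phi$ conditioned on $\mathcal H$, and let $V$ be the first good candidate for which $\mathcal H_V$ holds. Let $\mu$ be the original law of a row. Let $\mu_b$ be the conditional law of $\Phi'_b$ given the earlier rows, and let $\Delta_b=\|\mu_b-\mu\|_{TV}$. The chain rule for relative entropy and Pinsker's inequality give $\sum_bE\Delta_b^2=o(k)$. Hence $\sum_bE\Delta_b=o(k)$.

Using fresh randomness, keep row $b$ with probability $\min(1,(d\mu/d\mu_b)(\Phi_b'))$. Otherwise replace it by a draw from $(\mu-\mu_b)_+/\Delta_b$. Given the earlier rows of both matrices, the resulting row has law $\mu$. So the resulting matrix $\Phi$ has the original law.

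The expected number of replaced rows is $o(k)$. By $\mathcal H_V$, the removed rows contribute at most $\delta+o(1)$ in expectation to $\operatorname{tr}G(V)$.

For the inserted rows, choose $M_1$ such that $E_\mu(\|Z_b\|^2-M_1)_+\le\delta$ for every good candidate. The replacement law has density at most $1/\Delta_b$ with respect to $\mu$. Thus, given $\Phi'$ and given that row $b$ is replaced, the new $\|Z_b(V)\|^2$ has mean at most $M_1+\delta/\Delta_b$. Given the earlier rows of $\Phi'$, replacement has probability $\Delta_b$. So the inserted rows also contribute at most $\delta+o(1)$ in expectation.

It follows that $E\|G(V)-G\|\le3\delta+o(1)$ for the matrix $\Phi$. Since $\delta$ is arbitrary, the proposition follows. ∎

*Proof of Theorem 3.2:* Apply Proposition 3.4 to each subset of the columns. W.h.p., $\mathcal G_n$ lies in the set obtained by relaxing every inequality in (3) by $\epsilon$. These compact sets decrease to $\mathcal G$ as $\epsilon\to0$. For the other direction, apply Proposition 3.9 to a finite net of $\mathcal G$. ∎

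### D. Reconstruction

*Proof of Theorem 3.3:* 1) Take $r=1$ and $\beta_1=1$ in Theorem 3.2. Since $D(1+x)<D(1-x)$ for $0<x<1$, we have $\lambda_+-1>1-\lambda_-$.

2) We verify the hypothesis of (F3). Put $c_0=1/(e-1)$. For all $\lambda>0$,

$$\sqrt{\gamma\lambda}+\frac{c_0}2\big(\gamma D(\lambda)-1\big)\ge\sqrt{\gamma/e}.\tag{19}$$

Indeed, for $\gamma=e$ the left side is convex in $\sqrt\lambda$, and at $\lambda=1/e$ it has value $1$ and derivative $0$. Passing to $\gamma>e$ multiplies both $\sqrt{\gamma\lambda}$ and $\gamma D(\lambda)$ by at least $\sqrt{\gamma/e}$.

Fix a small $\delta>0$. Choose an integer $T$ so large that $\gamma D(\lambda)\le T+1$ implies $\gamma\lambda\le(1+\delta)^2T$. Then choose an integer $q\ge2T/\delta^2$.

Let $h\ne0$, and let $S$ index its $s$ largest entries in absolute value. Normalize so that $\|h_S\|=1$. Put $a=\|h_{S^c}\|_1/\sqrt s$, and suppose first that $a\le2$. Decompose $h=x_0+x_1+\dots+x_q+x_\infty$ as follows.

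- The vector $x_0$ contains $h_S$ and the other entries exceeding $c_0/\sqrt s$ in absolute value. Denote the number of these other entries by $\beta s$.
- The vectors $x_1,\dots,x_q$ are consecutive blocks of the remaining entries, in decreasing order of magnitude. Each has length $\delta's=\lceil\delta s\rceil$.
- The vector $x_\infty$ is the rest.

Split $a=a_0+a_1+a_\infty$ according to these three parts. Then $c_0\beta\le a_0$, so $\beta\le4$. Write $\|x_i\|=c_i\sqrt{\delta'}$ for $1\le i\le q$. We have $c_0\ge c_1\ge\dots\ge c_q$. Comparing each block with the preceding one gives $\delta'\sum_{i\ge1}c_i\le\delta'+a_1$.

Put $\lambda=\|\Phi x_0\|^2/\|x_0\|^2$, which is positive by Proposition 3.4. Let $u=\Phi x_0/\|\Phi x_0\|$ and $w_i=|\langle u,\Phi x_i\rangle|/\|x_i\|$, omitting zero blocks. Let $G$ be the Gram matrix of the vectors $\Phi x_i/\|x_i\|$, $0\le i\le j$. Projecting all but the first onto $u^\perp$ gives a Gram matrix $G^\perp$ with
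$$D(G)=D(\lambda)+\sum_{i=1}^jw_i^2+D(G^\perp).$$
Proposition 3.4 therefore yields, w.h.p. for all $h$ and all $0\le j\le q$,
$$\sum_{i=1}^j(\gamma w_i^2-\delta')\le1+\beta+\delta-\gamma D(\lambda).$$
Also $\sqrt\gamma\,|\langle u,\Phi x_i\rangle|\le c_i\delta'+\frac{c_i}2(\gamma w_i^2-\delta')$. Summation by parts, $\|x_0\|\ge1$ and (19) give

$$\begin{aligned}\sqrt\gamma\,\|\Phi(h-x_\infty)\|&\ge\sqrt{\gamma\lambda}-a_1-\delta'-\frac{c_0}2\big(1+\beta+\delta-\gamma D(\lambda)\big)\\&\ge\sqrt{\gamma/e}-a_0-a_1-3\delta.\end{aligned}$$

The entries of $x_\infty$ are at most $2/(q\delta\sqrt s)$ in absolute value. Cut it into decreasing blocks of length $Ts$. Their norms sum to at most $2\sqrt T/(q\delta)+a_\infty/\sqrt T$. Proposition 3.4 and the choice of $T$ give
$$\sqrt\gamma\,\|\Phi x_\infty\|\le(1+\delta)(\delta+a_\infty)\le a_\infty+4\delta.$$
Thus $a+\sqrt\gamma\,\|\Phi h\|\ge\min(2,\sqrt{\gamma/e}-7\delta)$, and this also holds when $a>2$. For small $\delta$ the right side exceeds $1$, so (F3) applies.

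3) Since $D(1/e)=1/e$, the condition $\gamma<e$ gives $\lambda_-<1/e$. Hence $\gamma\lambda_-=\lambda_-/D(\lambda_-)<1$. Take $(\beta_1,\beta_2)=(1,T)$ with $T$ a large integer, put $w=\sqrt{T/\gamma}$, and let
$$G=\begin{pmatrix}\lambda_-&-w\sqrt{\lambda_-}\\-w\sqrt{\lambda_-}&1+w^2\end{pmatrix}.$$
Then $D(G)=D(\lambda_-)+w^2$ and $D(1+w^2)\le w^2$, so $G\in\mathcal G$.

Let $v,v_2$ be the columns provided by Proposition 3.9, and put $z=-\sqrt{\lambda_-}\,v_2/w$. Then $\|\Phi(v-z)\|^2\to\gamma\lambda_-/T$ in probability. For $T>\gamma\lambda_-/\eta^2$, the vector $z$ is w.h.p. feasible in (2). So $\|\hat v\|_1\le\|z\|_1=\sqrt{\gamma\lambda_-s}$. On the support $S$ of $v$, we get
$$\sqrt s\,\|\hat v-v\|\ge\|(\hat v-v)_S\|_1\ge\sqrt s-\sqrt{\gamma\lambda_-s}.\qquad∎$$

### E. Markovian sampling

Let the inputs be a function of a stationary Markov chain with kernel $P$ and invariant law $\pi_0$. Put $\Delta(\tau)=\int\|P^\tau(x,\cdot)-\pi_0\|_{TV}\,\pi_0(dx)$.

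*Corollary 3.10:* Suppose the stationary input law satisfies (A1), and assume (A2) and (A3). Form (1) from every $\tau$th input, where $kl\,\Delta(\tau)\to0$. Then Theorems 3.2 and 3.3 hold. If $\Delta(\tau)\le Ce^{-\tau/\tau_0}$ with $\tau_0\ge1$, a spacing $\tau=O(\tau_0\log n)$ suffices.

*Proof:* By the Markov property, replacing the last retained state by an independent draw from $\pi_0$ changes the joint law by at most $\Delta(\tau)$ in total variation. By induction, the retained states are within $kl\,\Delta(\tau)$ of an i.i.d. sample. ∎

## IV. EXAMPLES

### A. Deterministic weights

Suppose that $X$ has identity covariance, an arbitrary mean, and entries bounded by $R$. For an independent copy $X'$, the vector $(X-X')/\sqrt2$ is symmetric and isotropic. So the theorems hold with the alternating weights $\sigma_{bi}=(-1)^i$, for even $l\ge4R^2L^{60}$ of at most polynomial size.

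### B. Walsh–Hadamard inputs

Let $X$ be a uniform row of the $n\times n$ Walsh–Hadamard matrix, so that $R=1$. With $l=\lceil L^{60}\rceil$, multiplication by $\Phi$ takes $O(n\log n+k\log^{60}n)$ operations. Under (A2), the construction of [7] thus attains the constant $2e$ in nearly linear time.

Some averaging is necessary. For $s=n^a$ with $0<a<1$, the result of [5] implies that $o(s\log^2n)$ sampled rows w.h.p. annihilate a nonzero $s$-sparse vector. Aggregation preserves this kernel vector, so the conclusions fail when $l=o(\log n)$.

### C. Intermittent inputs

Let $X=0$ with probability $1-R^{-2}$, and otherwise let $X$ be uniform on $\{\pm R\}^n$. If $l=o(R^2)$, then w.h.p. only $o(s\log(n/s))$ rows of $\Phi$ are nonzero. This is too few for (4) [14, Chapter 10]. So the dependence on $R^2$ in (A3) is necessary.

## V. CONCLUDING REMARKS

For bounded isotropic inputs and $1\ll s\ll n$, dependence between coordinates and the size of the entries affect only the batch length $l$. Once (A3) holds, the required number of rows $k$ is independent of the input law, including its leading constant. This is a statement about aggregated rows: the procedure still consumes $kl$ samples.

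The exponent $60$ has not been optimized, and the results are asymptotic. Below the constant $2e$ we have proved failure of noise-stable recovery, but not of exact noiseless recovery. The proofs do not cover $s$ proportional to $n$, unsigned averages of asymmetric inputs, or Markov inputs without thinning.
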